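\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\begin{document}

\title{Sparse random matrices:\\ large orders and resummation of the $1/p$ expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expansion of the resolvent of sparse random matrices with entries $0,\pm1$ in powers of the inverse mean connectivity $1/p$. We prove that its coefficient of order $j$ is asymptotic to $D\,\Gamma(j+\frac12)/A^j$, with $A$ and $D$ in closed form, everywhere except on the imaginary axis and at the band edges. A similar formula holds for the series giving the position of the edges. The constant $A$ is the cost of a single defect, whose connectivity is complex inside the band. In an explicit wedge of the complex plane the series is Borel summable, and its sum is the exact resolvent for every $p>0$. On the real axis outside the band, the large orders give the non-oscillating part of the true tail of the spectrum at large $p$, prefactor included. We also compute the fraction of $D$ that each iteration of the Biroli--Monasson scheme reproduces.
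\end{abstract}

\section{Introduction}

Sparse random matrices describe hopping on random graphs and the couplings of dilute magnets. In the simplest ensemble each row has on average $p$ entries equal to $\pm1$, and the others vanish. For finite $p$ the density of states has unbounded tails and a dense set of delta peaks~\cite{RB,BG}. It is characterized by an integral equation~\cite{RB,MF,KSV,BL} with no known explicit solution, see~\cite{Ev} for a recent review. The semi-circle law is recovered when $p\to\infty$, and Rodgers and Bray~\cite{RB} showed how to expand around it in powers of $1/p$. No term of their series puts any weight outside the band.

Semerjian and Cugliandolo~\cite{SC} approached the problem with the scheme of Biroli and Monasson~\cite{BM}. Its first step is the effective medium approximation ({\sc ema}). The second one, the single defect approximation ({\sc sda}), traces the tails to sites of high connectivity. They asked whether the {\sc ema} could be the sum of the $1/p$ series, and Baron~\cite{Ba} has pointed out that it is not. The first two orders of the series were established rigorously by Enriquez and M\'enard~\cite{EM}. Hainzl and de Panafieu~\cite{HP}, in the work closest to ours, found the algebraic form of all its terms, computed five of them and noticed their rapid growth. The defects have been treated separately, through the extreme eigenvalues of finite matrices~\cite{ADK,HM}.

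This leaves a question that we have not found in the literature: what is the sum of the series, and how is it related to the defects that none of its terms sees? A link between large orders and exponentially small effects is familiar from the anharmonic oscillator~\cite{BW}, and the same saddle point methods give the band tails in Gaussian random potentials~\cite{CBP}. For sparse matrices, to our knowledge, neither the asymptotic form of the coefficients nor the summability of the series has been established.

In this article we answer the question. In Section~\ref{method} we solve the integral equation on finite contours, for complex values of $p$. In Section~\ref{large} we deduce the large orders of the resolvent, away from the imaginary axis and the band edges (Theorem~\ref{th-large}). We do the same for the position of the edge (Theorem~\ref{th-edge}) and for each iteration of the scheme used in~\cite{SC} (Theorem~\ref{th-iter}). In Section~\ref{borel} we prove that, in a wedge of the complex plane, the Borel sum of the series is the exact resolvent for all $p>0$ (Theorem~\ref{th-borel}). In Section~\ref{tails} we compute the true tail at large $p$ and compare it with the large orders (Theorem~\ref{th-tail}). Section~\ref{numerics} contains a comparison with the known coefficients.

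\section{Definitions}
\label{definitions}

Let $J$ be an $N\times N$ symmetric matrix with zero diagonal. The entries $J_{ij}$, $i<j$, are independent and identically distributed. They vanish with probability $1-p/N$ and are otherwise equal to $\pm1$. We call $\rho$ the limit as $N\to\infty$ of the eigenvalue distribution of $J/\sqrt p$, and we set
\begin{equation}
\ep=\frac1p\;,\qquad G(z)=\int\frac{\rho(d\lambda)}{z-\lambda}\;.
\end{equation}
The signs do not affect $\rho$, since they can be gauged away on a tree. We shall use the following known description~\cite{BL}. For $\im z>0$ one has $G=\E g$, where $g$ is a random holomorphic function of $z$ with $\im g\le0$ and $|g|\le1/\im z$, which satisfies
\begin{equation}
g\stackrel{\rm law}{=}\frac1{z-S}\;,\qquad S=\ep\sum_{i=1}^kg_i\;.
\label{cavity}
\end{equation}
Here $k$ is a Poisson variable of mean $p$, the $g_i$ are copies of $g$, and all are independent.

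The moments of $\rho$ are polynomials in $\ep$. Expanding $G$ in powers of $1/z$ and collecting the powers of $\ep$ defines the formal series $\sum_jG_j(z)\ep^j$ that we study. To compute it, we introduce
\begin{equation}
u=\frac1{z-G}\;,\qquad y=u^2\;,\qquad Y=\frac gu\;,\qquad m_r=\E Y^r\;,
\end{equation}
so that
\begin{equation}
z=\frac1u+u\,m_1\;,\qquad G=z-\frac1u\;.
\label{curve}
\end{equation}
By Eq.~(\ref{cavity}), $Y=1/(1-X)$ with $X=u(S-G)$. This variable is centered and its cumulant of order $r\ge2$ is $\ep^{r-1}y^rm_r$. Its moments $M_n$ therefore obey
\begin{equation}
m_r=\sum_{n\ge0}\binom{n+r-1}{n}M_n\;,\qquad
\sum_{n\ge0}M_n\frac{t^n}{n!}=\exp\sum_{r\ge2}\ep^{r-1}y^rm_r\frac{t^r}{r!}\;.
\label{formal}
\end{equation}
These are identities between formal series in $1/z$ and $\ep$. They determine the $m_r$ uniquely, order by order in $\ep$, with coefficients that are polynomials in $y$. For instance,
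\begin{equation}
m_1=1+\ep y^2+\ep^2(y^3+6y^4)+\ep^3(y^4+20y^5+57y^6)+\dots
\label{m1}
\end{equation}
An equivalent reduction, in terms of walks, is made in~\cite{HP}.

Let $s=s(z)$ be the resolvent of the semi-circle law, so that $z=s+1/s$ and $|s|\le1$. On the band $[-2,2]$ we take the limit from above. We write
\begin{equation}
w=s^2\;,\qquad v=w(1+w)\;,\qquad\beta=\frac{w^2}{1-w}\;.
\end{equation}
Solving Eq.~(\ref{curve}) around $u=s$ gives each $G_j$ as a rational function of $s$, finite for $z\neq\pm2$. At first order,
\begin{equation}
G=s\,(1+\beta\ep+\dots)\;,\qquad\frac1y=\frac1w-2\beta\ep+\dots
\label{first}
\end{equation}

\section{Integral equation approach}
\label{method}

In this Section we construct holomorphic functions of $\ep$ that have the series as their asymptotic expansion, and we compare them with each other. We begin with a qualitative argument, which only serves to introduce the relevant quantities.

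\subsection{A defect with complex connectivity}

A site with $k$ neighbours, each with resolvent $s$, has the resolvent $1/(z-\ep ks)$. There is a pole at $z$ if $k=px$, and the Poisson weight of this connectivity is roughly $e^{-pA}$, where
\begin{equation}
x=\frac zs=1+\frac1w\;,\qquad L=\ln x\;,\qquad A=xL-x+1\;.
\label{action}
\end{equation}
We use the principal value of the logarithm. For real $z\ge2$ one has $x\ge2$, which is the localization condition $k\ge2p$ of~\cite{SC}. A discontinuity of size $e^{-A/\ep}$ suggests coefficients of size $j!/A^j$. Inside the band, $z=2\cos\vartheta$ gives $x=1+e^{2i\vartheta}$ and no such site exists. We shall see that the large orders are governed by Eq.~(\ref{action}) there too.

\subsection{Method and definitions}

We fix $z$, and hence $w$ and $x$. We regard $\ep$ and $y$ as independent complex variables, with $y$ close to $w$, and we set
\begin{equation}
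\xi_y(\tau)=\Big(1+\frac1y\Big)\tau-e^\tau+1\;,\qquad\xi=\xi_w\;.
\end{equation}
Note that $\xi'(L)=0$ and $\xi(L)=A$. For a path $\gamma$ starting at $0$ we define
\begin{equation}
I_r[a]=\frac1{(r-1)!}\int_\gamma\Big(\frac\tau{\ep y}\Big)^{r-1}e^{-\xi_y(\tau)/\ep}\,a(\tau)\,\frac{d\tau}{\ep y}\;,
\end{equation}
and we consider the equations
\begin{equation}
m_r=I_r[e^\psi]\quad(r\ge1)\;,\qquad\psi(\tau)=\frac1\ep\sum_{r\ge2}(m_r-1)\frac{\tau^r}{r!}\;.
\label{IE}
\end{equation}
They are a form of the equation of~\cite{RB}. Indeed, for $p>0$ and $\im z>0$ the true moments satisfy them on any path that ends with a half-line of direction $-iu$. To see this, write $(z-S)^{-r}=\int t^{r-1}e^{-t(z-S)}dt/(r-1)!$ with $t$ going to $-i\infty$, and put $\tau=\ep ut$. The Poisson average and Eq.~(\ref{curve}) give
\begin{equation}
\E e^{-t(z-S)}=\exp\Big[-\frac1\ep\Big(\frac{z\tau}u+1-\E e^{\tau Y}\Big)\Big]=e^{-\xi_y(\tau)/\ep+\psi(\tau)}\;.
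\label{weight}
\end{equation}

We shall mostly use finite paths. Let $\ell$ be the arc length. A path of finite length is {\it adapted} to the direction $\theta$ if $\re(e^{-i\theta}\xi)\ge2c\ell$ along it, for some $c>0$. This is an open condition on $\theta$. Given such a path, we always take $\arg\ep$ close to $\theta$, $y$ close to $w$ and $|\ep|$ small, so that $|e^{-\xi_y/\ep}|\le e^{-c\ell/|\ep|}$. Since $|\tau|\le\ell$, a Gamma integral shows that
\begin{equation}
|a|\le\ell^{\,n}e^{c\ell/2|\ep|}\ \mbox{ on }\gamma\quad\Longrightarrow\quad|I_r[a]|\le C_nK^r|\ep|^n\;.
\label{basic}
\end{equation}
Constants may depend on $z$ and on the paths, but not on $\ep$, $y$ or $r$. We denote by $U$ a closed disc centered at $0$ that contains in its interior the finitely many adapted paths under consideration.

\begin{lemma}
\label{solution}
On an adapted path, Eqs.~(\ref{IE}) have a solution that is holomorphic in $(\ep,y)$ and satisfies $\psi=\psi_0+O(\ep\tau^2)$ on $U$, where
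\begin{equation}
\psi_0(\tau)=y^2\Big[\Big(\tau+\frac{\tau^2}2\Big)e^\tau-\tau\Big]\;.
\end{equation}
The asymptotic series of $m_r$ is the formal solution of Eqs.~(\ref{formal}), uniformly in $y$.
\end{lemma}

\begin{proof}
We first expand $I_r[a]$ for $a$ holomorphic on $U$. Write $e^{-\xi_y/\ep}=e^{-t}e^H$ with $t=\tau/\ep y$ and $H=(e^\tau-1-\tau)/\ep$. On an initial piece of $\gamma$ one has $|H|\le c\ell/4|\ep|$. There we replace $e^H$ by its Taylor polynomial, with an error at most $|H|^ne^{|H|}$, and then $H$ and $a$ by Taylor polynomials in $\tau$. The errors are covered by (\ref{basic}). Dropping the rest of $\gamma$ and completing the Gamma integrals in $t$ costs $O(K^re^{-c'/|\ep|})$, after increasing $K$. Thus term by term integration gives an expansion to any order $n$, with remainder $O(K^r\ep^n)$. In particular,
\begin{equation}
I_r[1]=1+\binom{r+1}2\ep y^2+O(K^r\ep^2)\;,\qquad I_r[\tau]=r\ep y+O(K^r\ep^2)\;.
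\label{watson}
\end{equation}

Consider the map ${\cal T}\psi=\ep^{-1}\sum_{r\ge2}(I_r[e^\psi]-1)\tau^r/r!$ on holomorphic functions with the norm $\sup_U|\psi/\tau^2|$. By Eq.~(\ref{watson}), ${\cal T}0=\psi_0+O(\ep)$. By (\ref{basic}) with $n=2$, its Lipschitz constant on any fixed ball is $O(\ep)$. It is therefore a contraction of a large ball, and its fixed point is holomorphic in the parameters. If $\psi$ has an expansion up to $O(\ep^n)$, the identity $\psi={\cal T}\psi$ provides one up to $O(\ep^{n+1})$. Finally, term by term integration turns Eqs.~(\ref{IE}) into Eqs.~(\ref{formal}).
\end{proof}

Let $Z^\gamma(u)=1/u+u\,m_1(\ep,u^2)$. If $z\ne\pm2$, the equation $Z^\gamma(u)=z$ has a unique root near $s$, and we set $G^\gamma=z-1/u$. This function is bounded and holomorphic in a sector of the $\ep$ plane, with asymptotic series $\sum G_j\ep^j$. Suppose that $z=1/\tilde u+\tilde u\,\tilde m_1$ for another $\tilde u$ close to $s$, and put $\tilde G=z-1/\tilde u$. Since $dZ^\gamma/du$ is close to $1-1/w$,
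\begin{equation}
\tilde G-G^\gamma=\frac s{1-w}\,\big(\tilde m_1-m_1(\ep,\tilde u^2)\big)\,\big(1+O(|\ep|+|u-s|+|\tilde u-s|)\big)\;.
\label{transfer}
\end{equation}

\subsection{Change of contour}

When the path is modified, the change in $\psi$ feeds back into the integrals. This effect is as large as the direct one, and all the moments take part in it. To control it we fix $B\ge\max(2/c,\,2K\sup|y|)$, with $K\ge2$, and we measure sequences with the norm
\begin{equation}
\|d\|=\sup_{r\ge1}B^r|\ep|^{r-1}|d_r|\;.
\end{equation}

\begin{lemma}
\label{change}
Let $\gamma$ be adapted and let $m$ be the solution of Lemma~\ref{solution}.

(a) Let $\chi$ and $\tilde\chi$ be $O(\tau)$ on $\gamma$, with $\tilde\chi-\chi=\ep^{-1}\sum_{r\ge1}d_r\tau^r/r!$ and $\|d\|<\infty$. Then
\begin{equation}
I_r[e^{\tilde\chi}-e^\chi]=O(K^r\|d\|)\;,\qquad
I_1[e^{\tilde\chi}-e^\chi]=\sum_{r\ge1}\ep^{r-1}y^rd_r+O(\ep\|d\|)\;.
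\end{equation}

(b) Let $\tilde m$, $\tilde\psi$ solve Eqs.~(\ref{IE}) on $\gamma$ followed by a path $\cal C$, possibly infinite, with $\tilde\psi=O(\tau)$ on $\gamma$. Put $W=e^{-\xi_y/\ep+\tilde\psi}$, and assume that ${\cal N}=|\ep|^{-1}\int_{\cal C}e^{B|\tau/y|}\,|W\,d\tau|$ is finite. Then
\begin{equation}
\tilde m_1-m_1=\int_{\cal C}\big(1+y(e^\tau-1)\big)\,W\,\frac{d\tau}{\ep y}+O(\ep{\cal N})=O({\cal N})\;.
\label{feedback}
\end{equation}
\end{lemma}

\begin{proof}
(a) One has $|\tilde\chi-\chi|\le\|d\|\,e^{\ell/B|\ep|}$ and $e^{\tilde\chi}-e^\chi=(\tilde\chi-\chi)(1+O(\ell))$. By (\ref{basic}) this gives the first bound, and the term $O(\ell)$ contributes $O(\ep\|d\|)$ to $I_1$. It remains to sum the identities
\[
I_1[\tau^r/r!]=(\ep y)^rI_{r+1}[1]=(\ep y)^r\big(1+O(K^r\ep)\big)\;.
\]
The errors form a geometric series, because $K|y|/B\le1/2$.

(b) Write $\tilde m_r=I_r[e^{\tilde\psi}]+R_r$, where $R_r$ is the integral over $\cal C$. Then $\|R\|=O({\cal N})$. Put $d_1=0$ and $d_r=\tilde m_r-m_r$ for $r\ge2$. The norm $\|d\|$ is finite, since $d_r=R_r+O(K^r)$. By (a), $d_r-R_r=O(K^r\|d\|)$ for $r\ge2$, and a sequence of this size supported on $r\ge2$ has norm $O(\ep\|d\|)$. Hence $\|d\|=O({\cal N})$, and (a) gives
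\[
\tilde m_1-m_1=R_1+\sum_{r\ge2}\ep^{r-1}y^rR_r+O(\ep{\cal N})\;.
\]
Summing under the integral yields Eq.~(\ref{feedback}).
\end{proof}

\subsection{Bounds on the remainders}

We use the classical Cauchy--Heine (or Ramis--Sibuya) theorem~\cite{LR} in the following form. Let $\theta_0<\dots<\theta_n=\theta_0+2\pi$. For $1\le k\le n$, let $f_k$ be bounded and holomorphic in a sector slightly larger than $\theta_{k-1}\le\arg\ep\le\theta_k$, $0<|\ep|\le\ep_0$, and put $f_{n+1}=f_1$. Assume that $f_{k+1}-f_k=O(e^{-c'/|\ep|})$ on the overlaps. Then the $f_k$ have a common asymptotic series $\sum a_j\ep^j$. For small $|\ep|$ the remainder after $j$ terms is at most $C^{j+1}j!\,|\ep|^j$, and
\begin{equation}
a_j=\frac1{2\pi i}\sum_{k=1}^n\int_0^{\ep_0e^{i\theta_k}}(f_{k+1}-f_k)\,\frac{d\ep}{\ep^{j+1}}+O(\ep_0^{-j})\;.
\label{CH}
\end{equation}

\begin{lemma}
\label{gevrey}
Let $z\ne\pm2$ and let $\gamma$ be adapted to $\theta$. In a small sector around $\theta$ one has $|G^\gamma-\sum_{j<n}G_j\ep^j|\le C^{n+1}n!\,|\ep|^n$ for all $n$.
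\end{lemma}

\begin{proof}
Since $\xi=\tau/w+O(\tau^2)$, every direction has an adapted path, namely a short segment. Take two paths adapted to the same direction $\theta'$. Join their ends by going back along the first one to a small arc length $\ell_0$, crossing in a straight line to the point of the second one with the same arc length, and following the second one. Along the way $\re(e^{-i\theta'}\xi)\ge2c\ell_0-O(\ell_0^2)>0$. By Eqs.~(\ref{feedback}) and (\ref{transfer}), the two resolvents are exponentially close near this direction. It suffices to cover the circle with finitely many sectors, one of which belongs to $\gamma$.
\end{proof}

\section{Large orders}
\label{large}

In this Section we take $\re z>0$ and $\im z\ge0$. The other quadrants follow from $G_j(-z)=-G_j(z)$ and complex conjugation. Then either $\im x>0$, or $x$ is real and $x\ge2$. We define
\begin{equation}
\kappa=\sqrt{2A/x}\;,\qquad0\le\arg\kappa<\pi\;.
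\end{equation}

\subsection{The dominant saddle point}

The function $\xi$ has infinitely many saddle points $L+2\pi in$. We must show that the relevant one is $L$, although its critical value is not always the smallest in modulus.

\begin{lemma}
\label{geometry}
One has $A\ne0$. For some $A_*>|A|$, the inverse function $\tau(\xi)$ with $\tau(0)=0$ extends holomorphically to the disc $|\xi|<A_*$ slit radially from $A$ outwards. It is regular up to the boundary except at $A$, where it is a holomorphic function of $\sqrt{1-\xi/A}$ with
\begin{equation}
\tau=L-\kappa\sqrt{1-\xi/A}+\dots
\label{puiseux}
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=L+\omega$ and $F(\omega)=e^\omega-1-\omega$, so that $F=(A-\xi)/x$. We have to continue the inverse of $F$, starting from $\omega=-L$, along the radii of the disc $|F-F_0|\le|F_0|$, where $F_0=A/x$.

If $F$ is bounded and $|\omega|$ is large, then $e^\omega=\omega+O(1)$. This forces $\re\omega=\ln|\omega|+o(1)$ and $\im\omega=\pm\pi/2+o(1)$ modulo $2\pi$. A continuous lift of a radius is therefore bounded. It can only be stopped by a critical point $\omega\in2\pi i\mathbb Z$, where $F=-\omega$.

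Let $\im x>0$. It is classical that $\lambda\mapsto\lambda+e^\lambda$ maps the strip $|\im\lambda|<\pi$ conformally onto the plane slit along $(-\infty,-1]\pm i\pi$, preserving the sign of the imaginary part. With $\omega=\lambda-i\pi$, this says that $F$ maps the strip $-2\pi<\im\omega<0$ conformally onto the plane slit along $[0,\infty)$ and $2\pi i+[0,\infty)$. As $-\pi<\im(-L)<0$, we have $F_0\notin[0,\infty)$ and $\im F_0<\pi$.

If $\im F_0>-\pi$, the only critical value in the closed disc is $0$. If $\im F_0\le-\pi$, any other one lies in the lower half-plane. A radius reaches it without leaving this half-plane, so $\omega$ is still in the strip and is not critical. In both cases the continuation succeeds on the closed disc except at $F=0$. The radius that ends at $0$ lies in the slit plane, so $\omega\to0$ along it with $\im\omega<0$. Since $F\sim\omega^2/2$, this gives Eq.~(\ref{puiseux}) with $\im\kappa>0$.

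For real $x\ge2$ one has $F_0>0$. Again $0$ is the only critical value in the disc, and $\omega$ increases to $0$ along the radius that ends there. This gives $\kappa>0$. In all cases the extension to a slightly larger slit disc follows by compactness.
\end{proof}

\subsection{The resolvent}

\begin{theorem}
\label{th-large}
Let $\re z>0$, $\im z\ge0$ and $z\ne2$. As $j\to\infty$,
\begin{equation}
G_j(z)=D\;\frac{\Gamma(j+\frac12)}{A^j}\,\Big(1+O\Big(\frac1j\Big)\Big)\;,
\end{equation}
where
\begin{equation}
D=\frac{2s}{\sqrt\pi\,(1-w^2)\,\kappa}\,\exp\Big(\frac{vL}{1-w}+\frac{vL^2}2\Big)\;.
\end{equation}
\end{theorem}

\begin{proof}
For $\arg A\le\theta\le\arg A+2\pi$, let $\gamma_\theta$ be the image of the radius $[0,A_*e^{i\theta}]$ under $\tau(\xi)$. It has finite length and it is adapted to $\theta$. The first and last of these paths, which we call $\gamma_+$ and $\gamma_-$, follow the two sides of the slit. We use $\gamma_\theta$ only for $|\arg\ep-\theta|<\delta$, where $A_*\cos\delta>|A|$. By compactness, finitely many paths, from $\gamma_+$ to $\gamma_-$, cover all directions. By Eq.~(\ref{first}) we only need values of $y$ for which
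\[
b=\frac1\ep\Big(\frac1y-\frac1w\Big)
\]
is bounded. Note that $e^{-\xi_y/\ep}=e^{-\xi/\ep}e^{-b\tau}$.

The ends of two consecutive paths are joined by the image of an arc of the circle $|\xi|=A_*$, on which $\re(\xi/\ep)\ge A_*\cos\delta/|\ep|$. By Eqs.~(\ref{feedback}) and (\ref{transfer}), the corresponding differences of $m_1$ and of $G^\gamma$ are $O(e^{-A'/|\ep|})$ with $A'>|A|$.

There remains the ray $\arg\ep=\arg A$. By Eq.~(\ref{puiseux}), the end of $\gamma_-$ is joined to the end of $\gamma_+$ by the analytic arc $\cal C$ on which $\xi=A(1+\eta^2)$ and $\tau=L+i\kappa\eta+O(\eta^2)$, with $\eta$ real and increasing. Put
\[
{\cal E}=2\pi i\,(A/\ep)^{1/2}e^{-A/\ep}\;.
\]
For $a$ bounded and holomorphic on $U$, Laplace's method and the relations $A=x\kappa^2/2$, $wx=1+w$ give
\begin{equation}
\int_{\cal C}e^{-\xi/\ep}\,a\,\frac{d\tau}{\ep y}=\frac{a(L)+O(\ep)}{\sqrt\pi\,(1+w)\,\kappa}\;{\cal E}\;.
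\label{laplace}
\end{equation}
In the same way ${\cal N}=O(|{\cal E}|)$. At the saddle point, $1+w(e^L-1)=2$ and $\psi_0(L)=wL+vL^2/2+O(\ep)$. Equation~(\ref{feedback}) thus becomes
\begin{equation}
m_1^+-m_1^-=\frac{2+O(\ep)}{\sqrt\pi\,(1+w)\,\kappa}\,\exp\Big((w-b)L+\frac{vL^2}2\Big)\,{\cal E}\;.
\label{jump}
\end{equation}
At the root of $Z^{\gamma_+}(u)=z$ one has $b=-2\beta+O(\ep)$, and $w+2\beta=v/(1-w)$. By Eq.~(\ref{transfer}), $G^{\gamma_+}-G^{\gamma_-}=D\,{\cal E}\,(1+O(\ep))$.

We insert these differences in Eq.~(\ref{CH}). The integral of ${\cal E}\,\ep^{-j-1}/2\pi i$ along the whole ray is $\Gamma(j+\frac12)A^{-j}$, and cutting it at $\ep_0$ changes it by $O(\ep_0^{-j})$. The error $O(\ep{\cal E})$ contributes $O(\Gamma(j-\frac12)|A|^{-j})$, and the other rays contribute $O(\Gamma(j)A'^{-j})$.
\end{proof}

Since $D\ne0$, the series diverges at all these points, for every $p$. So does the series for the density, $-\pi^{-1}\sum_j\im G_j\,\ep^j$, at every $0<z<2$ where $A$ is not real. This excludes only isolated energies. The {\sc ema}, on the other hand, is an algebraic function of $\ep$ with a convergent expansion. It differs from the true series at every sufficiently large order.

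\subsection{The band edge}

In perturbation theory the edge of the band is the critical value $\Lambda=\sum_j\Lambda_j\ep^j$ of the formal function $u\mapsto1/u+u\,m_1$ near $u=1$. In the units of~\cite{SC} it is located at $\sqrt p\,\Lambda$. Equation~(\ref{m1}) gives $\Lambda=2+\ep+\frac34\ep^2+\frac{29}8\ep^3+\dots$

\begin{theorem}
\label{th-edge}
As $j\to\infty$,
\begin{equation}
\Lambda_j=\frac{e^{(\ln2)^2}}{16\sqrt\pi}\;\frac{\Gamma(j+\frac12)}{(\ln4-1)^{j+1/2}}\,\Big(1+O\Big(\frac1j\Big)\Big)\;.
\label{edge}
\end{equation}
\end{theorem}

\begin{proof}
Take $w=1$, so that $x=v=2$, $A=\ln4-1$ and $\kappa=\sqrt A$. The estimates on $m_1$ in the previous proof did not use $w\neq1$. Each $Z^\gamma$ has a unique critical point near $1$, at $u=1-\frac52\ep+O(\ep^2)$, and its critical value has the asymptotic series $\Lambda$.

The same holds for $(1-t)Z^\gamma+tZ^{\gamma'}$, $0\le t\le1$. The derivative of its critical value with respect to $t$ is $Z^{\gamma'}-Z^\gamma$, taken at the critical point. The differences between critical values are therefore those of $m_1$ with $b=5+O(\ep)$, up to a factor $1+O(\ep)$. Equations~(\ref{jump}) and (\ref{CH}) give the result.
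\end{proof}

\subsection{The single defect approximation and its iterations}

In our units the {\sc ema} of~\cite{SC} is the root $\sigma=s(1+\beta\ep+\dots)$ of
\begin{equation}
z=\frac1\sigma+\frac\sigma{1-\ep\sigma^2}\;.
\end{equation}
The iterations start from $g^{(0)}=\sigma$, and $g^{(n+1)}$ is obtained by inserting copies of $g^{(n)}$ in the right-hand side of Eq.~(\ref{cavity}). Thus $n=1$ is the {\sc sda} and $n=2$ is the two level approximation. We call $G_j^{(n)}$ the coefficients of the expansion of $\E g^{(n)}$.

\begin{theorem}
\label{th-iter}
Let $z$ be as in Theorem~\ref{th-large} and put $q=e^{-vL^2/2}$. Then
\begin{equation}
\lim_{j\to\infty}\frac{G_j^{(n)}}{G_j}=
\begin{cases}
\frac12(1-w)\,q\;,&n=1\;,\\[4pt]
1-\frac12\,w^{n-2}(1+w)\big(1-(1-w)q\big)\;,&n\ge2\;.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Put $m_r^{(n)}=\E(g^{(n)}/s)^r$ and $\chi_n=\ep^{-1}\sum_{r\ge1}(m_r^{(n)}-1)\tau^r/r!$. Since $z/s=x$, the computation (\ref{weight}) with $s$ in place of $u$ gives $m_r^{(n+1)}=I_r[e^{\chi_n}]$, with $y=w$. We run this recursion on each of the paths $\gamma_\theta$. As in Lemma~\ref{solution}, $s\,m_1^{(n)}$ then has the required asymptotic series. Equation~(\ref{watson}) and the identity $w^2+w\beta=\beta$ give, on $U$,
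\[
\chi_0=\beta\tau e^\tau+O(\ep\tau)\;,\qquad
\chi_n=\Big(\beta\tau+\frac{w^2\tau^2}2\Big)e^\tau+O(\ep\tau)\quad(n\ge1)\;.
\]

Let $d^{(n)}$ be the difference of the sequences $m^{(n)}$ on two neighbouring paths, so that $d^{(0)}=0$. Let $R^{(n)}_r$ be the contribution of the joining arc to $I_r[e^{\chi_n}]$. By Lemma~\ref{change}(a), the components $r\ge2$ of $d^{(n+1)}-R^{(n)}$ have norm $O(\ep\|d^{(n)}\|)$, and
\[
d_1^{(n+1)}=R_1^{(n)}+w\,d_1^{(n)}+\sum_{r\ge2}\ep^{r-1}w^rd_r^{(n)}+O(\ep\|d^{(n)}\|)\;.
\]
By induction, $\|d^{(n)}\|$ is $O(|{\cal E}|)$ on the ray $\arg\ep=\arg A$, and $O(e^{-A'/|\ep|})$ on the other rays.

On the first of these rays we use Eq.~(\ref{laplace}), and we count in units of $(1-w)D{\cal E}/2s$, up to $O(\ep)$. Then $R_1^{(n)}$ equals $q_n$, where $q_0=q$ and $q_n=1$ for $n\ge1$. The sum $\sum_{r\ge2}\ep^{r-1}w^rR_r^{(n)}$ has the same value, because $w(e^L-1)=1$. Hence $d_1^{(n)}$ equals $\alpha_n$, with
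\[
\alpha_{n+1}=q_n+w\,\alpha_n+q_{n-1}\;,\qquad\alpha_0=q_{-1}=0\;.
\]
By Eq.~(\ref{CH}) the limit is $(1-w)\alpha_n/2$. Solving the recursion gives the statement.
\end{proof}

Off the band $|w|<1$, and these limits approach $1$ geometrically with the number of iterations. Inside the band $|w|=1$, and they rotate on a circle centered at $1$. Its radius can vanish only at isolated energies. At all other energies $0<z<2$, further iterations do not bring the large order amplitude any closer to the exact one.

\section{Resummation}
\label{borel}

We now show that the divergence causes no loss of information.

\begin{theorem}
\label{th-borel}
Let $\im z>|\re z|+2\sqrt2$. The series ${\cal B}(t)=\sum_jG_j(z)\,t^j/j!$ converges near $0$ and continues analytically along the positive axis. For every $p>0$,
\begin{equation}
G(z)=p\int_0^\infty e^{-pt}\,{\cal B}(t)\,dt\;.
\label{borelsum}
\end{equation}
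\end{theorem}

\begin{proof}
We first continue $G$ to complex $p$, by a contraction argument of the kind used for real $p$ in~\cite{KSV}. For $p>0$ put $\zeta=-iz\sqrt p$ and $\phi(t)=1-\E e^{-itg/\sqrt p}$, $t\ge0$. By Eq.~(\ref{cavity}),
\[
\E\Big(\frac{ig}{\sqrt p}\Big)^r=\int_0^\infty\frac{t^{r-1}}{(r-1)!}\,e^{-\zeta t-p\phi(t)}\,dt\;.
\]
Summing over $r$ produces the Bessel function $J_1$:
\begin{equation}
\phi(t)=\int_0^\infty\sqrt{\frac t{t'}}\,J_1(2\sqrt{tt'})\,e^{-\zeta t'-p\phi(t')}\,dt'\;,\qquad
G=-i\sqrt p\int_0^\infty e^{-\zeta t-p\phi(t)}\,dt\;.
\label{bessel}
\end{equation}
The kernel is bounded by $t$ in modulus.

By the assumption on $z$, there are $\nu>2$ and $\delta>0$ such that $\re\zeta\ge\nu\sqrt{|p|}$ in the sector $|\arg p|<\pi/2+\delta$. Consider the continuous functions with $|\phi(t)|\le t/\sqrt{|p|}$, and the norm $\sup|\phi(t)|/t$. For them the exponential in Eq.~(\ref{bessel}) is at most $e^{-(\nu-1)\sqrt{|p|}\,t}$. The first equation therefore defines a map of this ball into itself, with Lipschitz constant $(\nu-1)^{-2}<1$. Its iterates from $\phi=0$ are holomorphic in $p$, and so is the fixed point. For $p>0$ the true $\phi$ lies in the ball, since $|g|\le1$ and $\im g\le0$. Hence $G$ extends holomorphically to the whole sector, with $|G|\le1$.

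Next we compare $G$ with the functions of Section~\ref{method}. Fix $|\theta|\le\pi/2$ and let $\gamma$ be the segment from $0$ to $-is\ell_0e^{i\theta/2}$. It is adapted to $\theta$ for small $\ell_0$, because
\[
\im\big(e^{-i\theta/2}/s\big)=\im\big(e^{-i\theta/2}(z-s)\big)\ge\nu-1>0\;.
\]
Take the solution $m$ on $\gamma$ at the root of $Z^\gamma(u)=z$. For $0\le t\le T=\ell_0\sqrt{|p|}$ put
\[
\tau=-\frac{iut}{\sqrt p}\;,\qquad
\tilde\phi(t)=-\sum_{r\ge1}m_r\frac{\tau^r}{r!}=1-e^\tau+O(\ep\tau)\;.
\]
Since $|s|<1$, one has $|\tilde\phi(t)|\le t/\sqrt{|p|}$ if $\ell_0$ and $|\ep|$ are small. Moreover $-\xi_y/\ep+\psi=-\zeta t-p\tilde\phi$.

For $\arg\ep$ close to $\theta$, the point $\tau(T)$ is close to the end of $\gamma$. Moving the end of the path there changes $I_r[e^\psi]$ by $O(C^re^{-c'|p|})$. Thus $\tilde\phi$ and $G^\gamma$ satisfy Eqs.~(\ref{bessel}) with the integrals cut at $T$, up to errors that are exponentially small in $|p|$, in the above norm on $[0,T]$. The same is true of $\phi$ and $G$. The truncated map has the same bound on its Lipschitz constant, so $\phi-\tilde\phi$ is exponentially small, and so is $G-G^\gamma$.

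By Lemma~\ref{gevrey} and compactness in $\theta$,
\begin{equation}
\Big|G-\sum_{j<n}G_j\ep^j\Big|\le C^{n+1}n!\,|\ep|^n
\label{sokal}
\end{equation}
for all $n$ and all small $\ep$ with $\re\ep>0$. As $G$ is bounded, this extends with a larger $C$ to the disc $\re(1/\ep)>p_0$, for any $p_0>0$. The theorem of Nevanlinna and Sokal~\cite{So} states that a function which is holomorphic in such a disc and obeys (\ref{sokal}) has a Borel transform that continues along the positive axis, and equals its Borel integral throughout the disc. Since $p_0$ is arbitrary, the proof is complete.
\end{proof}

The values of $G$ in the wedge determine $\rho$ by analytic continuation in $z$. The resummed series therefore contains the tails and all the delta peaks. This holds even for $p<1$, where all clusters are finite and the spectrum is made only of peaks.

\section{Tails of the spectrum}
\label{tails}

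In this Section we relate the amplitude $D$ to the true density of states outside the band. We fix $z_0>2$. The quantities $s$, $w$, $v$, $\beta$, $x$, $L$, $A$ and $x'=dx/dz=2/(s(1-w))$ are taken at $z_0$. To each determination $L_n=L-2\pi in$ of the logarithm we associate
\begin{equation}
\varrho_n(t)=x'\sqrt{\frac p{2\pi x}}\;\exp\Big(-p\,\xi(L_n)-x'tL_n+\frac{vL_n}{1-w}+\frac{vL_n^2}2\Big)\;.
\end{equation}
Theorem~\ref{th-large} can then be written as a dispersion relation,
\begin{equation}
G_j(z_0)\sim\int_0^\infty p^{\,j-1}\,\varrho_0(0)\,dp\qquad(j\to\infty)\;.
\end{equation}
The next result shows that $\varrho_0$ is the non-oscillating part of the tail.

\begin{theorem}
\label{th-tail}
For fixed $z_0>2$ and $t_1<t_2$, as $p\to\infty$,
\begin{equation}
\rho\Big(\Big[z_0+\frac{t_1}p,\,z_0+\frac{t_2}p\Big]\Big)\sim\frac1p\int_{t_1}^{t_2}\sum_{n\in\mathbb Z}\varrho_n(t)\,dt\;.
\end{equation}
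\end{theorem}

The geometric content of this formula appears after a Poisson summation. With $k(t)=px+x't-v/(1-w)$,
\begin{equation}
\frac1p\sum_{n\in\mathbb Z}\varrho_n(t)=\sum_{k\in\mathbb Z}\frac{e^{p(x-1)}x^{-k}}{\sqrt{2\pi px}}\;\frac{x'}{\sqrt{2\pi v}}\,e^{-(k-k(t))^2/2v}\;.
\label{comb}
\end{equation}
The first factor is asymptotic to $e^{-p}p^k/k!$ for $k=px+O(1)$. Each delta peak of the {\sc sda} is thus replaced by a Gaussian that carries the full Poisson weight. A comb of Gaussians of this form was found by Alt, Ducatez and Knowles~\cite{ADK} for the extreme eigenvalues when $p$ grows with $N$. Here $N\to\infty$ is taken first, and the point of interest is the identity with the large orders.

\begin{proof}
{\it Bounds near the real axis.} Consider the rectangle $|\re z-z_0|\le\delta$, $h\ep\le\im z\le1$, with $\delta$ small and $h$ a large constant. Put $Q=(L+1)(z_0+4)$. Since $|z-s(z)|=1/|s(z)|$ stays away from $1$, we can choose a small $\eta>0$ such that $|S-s(z)|\le2\eta$ implies $|z-S|\ge1$. We claim that, for large $p$,
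\begin{equation}
|G-s(z)|\le\eta\;,\qquad\E e^{Q|g|}\le2e^Q
\label{apriori}
\end{equation}
in the whole rectangle. This holds on its upper side, where $|g|\le1$ and $G\to s(z)$.

Assume that (\ref{apriori}) holds at some point. For $|\lambda|\le Q/2$,
\[
\ln\E e^{\lambda p\,\re(S-G)}=p\,\E\big(e^{\lambda\re g}-1-\lambda\re g\big)\le Cp\lambda^2\;,
\]
and likewise for the imaginary part. It follows that $\E|X|^n=O(\ep^{n/2})$ for each $n$, and that the event $|S-G|>\eta$ has probability at most $4e^{-c'p}$, with $c'$ independent of $h$. Outside this event $|g|\le1$, and on it $|g|\le p/h$. If $h>2Q/c'$, it contributes an exponentially small amount to $\E e^{Q|g|}$ and to the averages below.

From $Y=1+X+X^2+X^3Y$, $\E X=0$ and $\E X^2=\ep y^2m_2$, we find that $\E(Y-1)$ and $\E(Y-1)^2$ both equal $\ep y^2+O(\ep^{3/2})$, and that $\E|Y-1|^3e^{Q|g|}=O(\ep^{3/2})$. Since $G(z-G)=m_1$, this gives
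\begin{equation}
G=s(z)+\ep\,G_1(z)+O(\ep^{3/2})\;.
\label{close}
\end{equation}
Both inequalities (\ref{apriori}) are therefore strict, and the claim follows by continuity in $z$.

Now let $z=z_0+\ep(t+ih)$ with $|t|\le\delta p$. Consider the points $\tau=\tau_0-i\ell u$ with $|\tau_0|\le L+1$ and $\ell\ge0$. As $\im u\le0$ and $\im g\le0$, one has $|e^{\tau Y'}|\le e^{(L+1)|Y'|}$ for $Y'$ on the segment from $1$ to $Y$. Taylor's formula then gives, for the true $\psi$,
\begin{equation}
\psi(\tau)=\psi_0(\tau)+O\big(\ep^{1/2}(1+|\tau|)^3\big)\;.
\label{psitrue}
\end{equation}
Similarly $\E|e^{\tau_0Y}|=e^{\re\tau_0}+O(\ep)$. Also $z/u=x+O(\ep(1+|t|))$. Taking the modulus inside the average in Eq.~(\ref{weight}), we obtain for $W=e^{-\xi_y/\ep+\psi}$
\begin{equation}
|W(\tau)|\le C\exp\big(-h\ell-p\,\xi(\re\tau_0)+C|t|\big)\;.
\label{Wbound}
\end{equation}

{\it Comparison with a finite contour.} The segment $\gamma=[0,L]$ is adapted to $\theta=0$, because $\xi$ is concave and $A>0$. The function $G^\gamma$ is bounded and holomorphic for $z$ in a fixed neighbourhood of $z_0$, and real for real $z$. We apply Lemma~\ref{change}(b) to the true moments, with $\cal C$ the half-line from $L$ in the direction $-iu$. For $h>B/\inf|y|+2$, the bound (\ref{Wbound}) gives ${\cal N}=O(p\,e^{-pA+C|t|})$. By Eq.~(\ref{transfer}), $G-G^\gamma$ obeys the same bound.

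For $|t|\le\ln p$ we evaluate the integral in Eq.~(\ref{feedback}). We deform $\cal C$ into the vertical segment $\tau=L-i\varphi$, $0\le\varphi\le\ln p$, followed by a half-line of direction $-iu$. On the latter, (\ref{Wbound}) applies with $\tau_0=L+O(\ep\ln^2p)$ and $\ell\ge\ln p$, so it contributes $O(e^{-pA+C|t|})$. On the segment, Eq.~(\ref{close}) gives $b=x'(t+ih)-2\beta+O(\ep^{1/2})$. Equation~(\ref{psitrue}) gives $\re\psi\le-\frac12v\varphi^2\cos\varphi+C(1+\varphi)$. Hence
\[
|W|\le C\exp\Big(-pA+C|t|-\frac{px}2(1-\cos\varphi)-\frac{v\varphi^2}4\Big)\;.
\]
It follows that
\begin{equation}
|G-G^\gamma|\le C\sqrt p\;e^{-pA+C|t|}\;.
\label{domin}
\end{equation}
For $\ln p<|t|\le\delta p$ this is implied by the previous bound, with a larger $C$.

The estimate on $W$ also allows us to apply Laplace's method at each point $L_n$, $n\ge0$, and to sum over $n$. The end point $L_0$ counts for one half. At each of these points $1+y(e^\tau-1)\to2$ and $\psi\to wL_n+vL_n^2/2$. For fixed $t$ we find
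\begin{equation}
G-G^\gamma=-2\pi i\Big(\frac12\varrho_0+\sum_{n\ge1}\varrho_n\Big)(t+ih)+o\big(\sqrt p\,e^{-pA}\big)\;.
\label{above}
\end{equation}
Complex conjugation gives the formula below the axis, with the opposite sign and with $\varrho_{-n}(t-ih)$.

{\it Inversion.} Let $\hat\rho$ be the image of $\sqrt p\,e^{pA}\rho$ under $\lambda\mapsto p(\lambda-z_0)$. For $f(t)=e^{-t^2+\alpha t}$ with $\alpha$ real, Cauchy's formula gives
\[
\int f\,d\hat\rho=\frac{e^{pA}}{2\pi i\sqrt p}\Big(\int_{\mathbb R-ih}-\int_{\mathbb R+ih}\Big)f(t)\,G(z_0+\ep t)\,dt\;.
\]
The part $|\re t|>\delta p$ is negligible, since $|G|\le p/h$. On the remaining part the contribution of $G^\gamma$ is negligible too, as one sees by closing the rectangle. We use (\ref{domin}), (\ref{above}) and dominated convergence, and we move the lines of integration back to the real axis. This yields
\[
\int f\,d\hat\rho=\int f(t)\,\frac{e^{pA}}{\sqrt p}\sum_{n\in\mathbb Z}\varrho_n(t)\,dt+o(1)\;.
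\]
The density on the right depends on $p$ only through $px$ modulo $1$. It is continuous, and it is positive by Eq.~(\ref{comb}). Along any sequence for which $px$ converges modulo $1$, the Laplace transforms of the measures $e^{-t^2}\hat\rho(dt)$ converge at all real points, so these measures converge weakly. The statement follows.
\end{proof}

\section{Numerical results}
\label{numerics}

Table~\ref{table} compares Theorem~\ref{th-edge} with the exact coefficients obtained from Eqs.~(\ref{formal}). They agree with those of the dilation factor $\Lambda/2$ computed in~\cite{HP}. The ratio of successive terms is close to the prediction already at $j=5$. So few terms cannot test the prefactor, because of the correction of order $1/j$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
$j$&$\Lambda_j$&leading term of (\ref{edge})&$\Lambda_j/\Lambda_{j-1}$&$(j-\frac12)/A$\\ \hline
2&$3/4$&$0.82$&$0.75$&$3.88$\\
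3&$29/8$&$5.29$&$4.83$&$6.47$\\
4&$1987/64$&$47.9$&$8.56$&$9.06$\\
5&$47247/128$&$558$&$11.89$&$11.65$
\end{tabular}
\caption{Coefficients of the band edge, with $A=\ln4-1$.}
\label{table}
\end{table}

The smallest term of the series is expected near $j=pA$. For $p=10$, the value used in the simulations of~\cite{SC}, one has $pA\approx3.9$. The terms of orders three, four and five are indeed $0.0036$, $0.0031$ and $0.0037$, so the divergence is already felt at the fifth order.

\section{Conclusions}

The $1/p$ expansion and the single defect picture have been used as complementary descriptions of sparse random matrices, one for the band and the other for the tails. We have shown that the defect also governs the large orders of the expansion, including inside the band, where its connectivity is complex. The exact resummation of the series is the true resolvent, in the Borel sense and in a wedge of the complex plane. The {\sc sda} has the correct rate of divergence but not the correct amplitude, and we have computed the amplitude at each further iteration.

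Some limitations should be mentioned. Theorem~\ref{th-large} is not uniform near the edges, and it leaves out the imaginary axis. At the center of the band the saddle point goes to infinity and a separate analysis is needed. We do not claim that the wedge of Theorem~\ref{th-borel} is the largest domain in which Eq.~(\ref{borelsum}) holds. Finally, we have only considered entries of modulus one. For an unbounded distribution of the entries, a single strong link would compete with the highly connected sites, and it would be interesting to know how the large orders change.

\end{document}
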